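# Optimal Lower Bounds for Range-Efficient Level Counting with Random Polynomial Hash Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Poon count the elements of an interval that a linear hash function sends to its top level, in time polylogarithmic in the universe size $U$. They ask for range-efficient level counting under higher independence. We show that for the standard $k$-wise independent family, polynomials modulo a prime, with $k=(\log U)^{\Theta(1)}$, hashing the elements one by one has the optimal exponent. Under the randomized Strong Exponential Time Hypothesis, no algorithm handles intervals of length $L$ in time $L^{1-\varepsilon}(\log U)^{O(1)}$. This holds even if the interval is fixed in advance, the hash function is uniformly random, and the algorithm succeeds only with probability $0.51$. With additive error $L^\alpha$, $\alpha<1/2$, the exponent is still at least $1-2\alpha$.

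## 1 Introduction

**Problem.** Let $h$ be a hash function on $[1,U]$, and let $\rho(v)$ be the number of trailing zeros of $v$ in binary. The *level* of $x$ is $\rho(h(x))$. For an interval $r$, put
$$C_i(h,r)=|\{x\in r:\rho(h(x))=i\}|,\qquad M(r)=\max_{x\in r}\rho(h(x)).$$
We say that an algorithm has *exponent* $\tau$ if it processes an interval of length $L$ in time $L^\tau(\log U)^{O(1)}$. Evaluating $h$ at every element gives exponent 1. We ask whether a smaller exponent is possible when $h$ is a random polynomial of degree less than $k$.

**Motivation.** Many sketches for the number $F_0$ of distinct elements group the elements by level. For $h(x)=(ax+b)\bmod p$, Sun and Poon [16] compute $M(r)$ and the number of elements attaining it in time $O(\log U\log\log U)$. They close their paper with the problem of computing $C_i(h,r)$ for a $\Theta(\log\frac1\delta)$-wise independent $h$, where $\delta$ is the failure probability. Their aim is to make the sketch of Ganguly et al. [8], which supports deletions, range-efficient. The natural candidate is a polynomial of higher degree [18]. For $\delta=1/U$, its degree is $\Theta(\log U)$.

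Worst-case hardness would not exclude this candidate. A streaming algorithm draws $h$ at random, independently of the intervals. It may fail on some choices of $h$, and it may tolerate inexact counts. A useful lower bound has to allow for all three freedoms.

**Related works.** Pavan and Tirthapura [13] count the values of a linear hash function that fall below a threshold on an interval, in logarithmic time. By Lemma 1 below, this gives exponent 0 for $k=2$. Gudmundsson and Pagh [10] find the minimum of such a function in time $O(\log L)$. Tirthapura and Woodruff [17] treat rectangles using pairwise independent linear maps over $GF(2)$. Calderbank et al. [5] and Meng et al. [12] design special families of higher independence whose range sums are easy to compute. Our bounds concern the polynomial family and do not apply to these.

The closest negative work is by Rusu and Dobra [14]. They argue against fast range summation for several standard families, including polynomials over primes, by appeal to the #P-hardness of counting zeros of cubic polynomials over $GF(2)$ [6]. That evidence concerns exact, worst-case counting and gives no exponent. Ball et al. [4] derive average-case fine-grained bounds from worst-case assumptions, for exact evaluation of low-degree polynomials in the input. Their interpolation argument does not apply directly to approximate level counts.

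**Results.** The lower bounds assume the randomized Strong Exponential Time Hypothesis (SETH) and $k=(\log U)^{\Theta(1)}$.

(1). For a uniformly random polynomial modulo a prime, computing $C_0(h,[1,L])$ with any constant success probability above $1/2$ needs exponent 1. More generally, additive error $L^\alpha$ at level $\lfloor\beta\log L\rfloor$ needs exponent at least $1-2\alpha-\beta$ (Theorem 2). The standard deviation of this count has order $L^{(1-\beta)/2}$. Thus any polynomial improvement on the error of guessing the mean needs a positive exponent.

(2). Computing $M(r)$ for every polynomial in the family needs exponent 1 (Theorem 3).

(3). Some growth of $k$ is necessary for (1). For every fixed $k$, exact counting is possible in expected time with exponent $1-1/(k^2+2)$ (Theorem 4).

(4). At level 0, the bound $1-2\alpha$ also holds over binary fields, for algorithms with failure probability $L^{-\Omega(1)}+2^{-\Omega(k)}$ (Theorem 5).

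In (1) and (2), the hard intervals have length $(\log U)^C$, where $C$ is a large constant depending on the running time to be excluded. In (4) they have length $2^{(\log U)^{\Omega(1)}}$.

**Table 1.** Exponents for polynomial hash functions modulo a prime

| Independence | Task | Upper bound | Lower bound under SETH |
|---|---|---|---|
| $k=2$ | $C_i$ and $M(r)$ | $0$ [13, 16] | |
| fixed $k$ | $C_i$, random $h$ | $1-1/(k^2+2)$ | |
| $(\log U)^{\Theta(1)}$ | $C_0$, random $h$ | $1$ | $1$ |
| $(\log U)^{\Theta(1)}$ | $C_{\lfloor\beta\log L\rfloor}\pm L^\alpha$, random $h$ | $1$ | $1-2\alpha-\beta$ |
| $(\log U)^{\Theta(1)}$ | $M(r)$, worst-case $h$ | $1$ | $1$ |

## 2 Preliminaries

**Hash functions.** Logarithms are to base 2. As in [16], $p$ is a prime between $U^2$ and $U^3$, and $\rho(0)=\lceil\log p\rceil$. For $k\le p$, let $\mathcal H_{p,k}$ be the set of polynomials of degree less than $k$ modulo $p$, with values in $\{0,\dots,p-1\}$. The values of a uniformly random member are uniform and $k$-wise independent.

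**Lemma 1.** *Let $0\le i<\lceil\log p\rceil$, and let $T$ be the number of odd multiples of $2^i$ in $[1,p-1]$. Then $2^{-i-2}\le T/p<1/2$, and for $0\le v<p$,*
$$\rho\big((2^{i+1}v+2^i)\bmod p\big)=i\iff v<T,\qquad \rho\big(2^iv\bmod p\big)\ge i\iff v<p/2^i .$$

*Proof.* Both maps of $v$ are bijections modulo $p$. The first sends $[0,T)$ onto the odd multiples of $2^i$ below $p$. The second sends $[0,p/2^i)$ onto the multiples of $2^i$ in $[0,p)$. Finally, $T\le (p-1)/2$ and $T\ge\max\{1,\,p/2^{i+1}-1/2\}\ge p/2^{i+2}$. □

**Definition 1.** Let $\alpha,\beta\ge0$ be rationals with $2\alpha+\beta<1$. An *$(\alpha,\beta)$-counter with exponent $\tau\ge 0$* is a randomized algorithm with the following properties, for some integer $c\ge2$ and all large $U$.

1. Given $U$, it initializes in expected time $(\log U)^c$. In doing so it chooses, in any way, a prime $p\in[U^2,U^3]$ and an integer $k$ with $(\log U)^{1/c}\le k\le(\log U)^c$.
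2. Given $L\le U$ and $h\in\mathcal H_{p,k}$, it outputs an integer $Z$ in time $L^\tau(\log U)^c$.
3. For each $L$, with $i=\lfloor\beta\log L\rfloor$, we have $|Z-C_i(h,[1,L])|\le L^\alpha$ with probability at least $1/2+1/c$. The probability is over a uniform $h$ and all coins of the algorithm.

Any other fixed interval of length $L$ could replace $[1,L]$, since a translate of a uniform polynomial is uniform.

**Hardness assumption.** SETH states that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $n$ variables has no bounded-error randomized algorithm with running time $O(2^{(1-\varepsilon)n})$.

We use the sparsification lemma [11]. For all $w$ and $\eta>0$ there is a $C$ such that a $w$-CNF formula can be written, in time $2^{\eta n}n^{O(1)}$, as a disjunction of at most $2^{\eta n}$ $w$-CNF formulas with at most $Cn$ clauses each. In each of these, at most $\eta n$ variables occur in more than $D=\lceil wC/\eta\rceil$ clauses. Branching on them leaves at most $2^{2\eta n}$ formulas in which every variable occurs in at most $D$ clauses.

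**Combinatorial tools.** A *box* in $\{0,\dots,s-1\}^t$ is a product of $t$ two-element sets. Erdős [7] proved that for all $t$ and $\gamma>0$ there is an $s\ge2$ such that every subset of density at least $\gamma$ contains a box.

**Lemma 2.** *For every $t$ and all large $N$, the interval $(N/2,N]$ contains a $t$-term arithmetic progression of primes.*

*Proof.* Green and Tao [9, Theorem 1.2] show that every set of primes with positive relative upper density contains progressions of every length. Suppose the lemma fails for $N_1,N_2,\dots$, where $N_{j+1}>4N_j$. By the prime number theorem, their result applies to the primes in $\bigcup_j(N_j/2,N_j]$. It gives a progression $a_0<\dots<a_t$. Since $a_{j+1}<2a_j$ for $j\ge1$, the terms $a_1,\dots,a_t$ lie in one of the intervals, a contradiction. □

**Lemma 3.** *For all $b,\gamma>0$ there is an integer $m_0\ge2$ with the following property. Let $X_1,X_2,\dots$ be finitely many $m_0$-wise independent variables with mean zero and $|X_j|\le b$. If $V=\sum_j\mathrm{Var}[X_j]\ge m_0$, then*
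$$\Pr\Big[\big|\textstyle\sum_jX_j\big|\le\sqrt V/m_0\Big]\le\gamma .$$

*Proof.* Otherwise take a counterexample for each $m_0$, and let $m_0\to\infty$. Fix $e$. Once $m_0\ge e$, the $e$th moment of $\sum_jX_j/\sqrt V$ is the same as for fully independent copies of the $X_j$.

For $e\ge3$, the $e$th cumulant of $X_j$ is $O_e(b^{e-2}\mathrm{Var}[X_j])$. So the normalized independent sum has mean 0, variance 1, and $e$th cumulant $O_e((b/\sqrt V)^{e-2})\to0$. By the method of moments, $\sum_jX_j/\sqrt V$ converges in distribution to a standard normal variable. The probability in the lemma then tends to zero, a contradiction. □

## 3 Lower Bound for Range-Efficient Level Counting

The proof passes through an intermediate problem. A *sieve* consists of a length $L$, distinct primes $q_j$, and a set $A_j$ of residues modulo each $q_j$. A *survivor* is an $x\in[1,L]$ with $x\bmod q_j\in A_j$ for all $j$.

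We first encode a formula on $n$ variables as a sieve with constantly many small primes and with $L$ close to $2^n$. We then add to a random polynomial one perturbation per prime. The $j$th perturbation has a negligible effect at $x$ unless $x\bmod q_j\in A_j$. An alternating sum of level counts therefore cancels every element except the survivors, although each polynomial queried is uniformly random. Querying a larger grid of perturbations lets us tolerate wrong answers on almost half of the queries.

**Encoding a formula as a sieve.** The classical Chinese remainder encoding of satisfiability [15] tests a clause modulo a product of primes. We need distinct prime moduli, so the constraints can interact only through the bound $x\le L$. We choose the primes in arithmetic progression. A survivor is then forced to represent a polynomial, and congruences between the values of this polynomial keep the copies of a variable consistent. As in the Subset Sum lower bound of [1], the encoding may use only $(1+\eta)n$ bits.

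**Theorem 1.** *For all $w,D\ge1$ and $\eta\in(0,1)$ there is a constant $t$ such that the following holds for all large $n$. Let $\varphi$ be a $w$-CNF formula on $n$ variables, each occurring in at most $D$ clauses. In time $2^{2\eta n}n^{O(1)}$ one can construct a sieve with $t$ primes such that:*

1. *$L\le2^{(1+\eta)n}$, and the primes lie in $(N/2,N]$, where $N\le2^{\eta n}$ and $N\to\infty$ with $n$;*
2. *there are at least as many survivors as satisfying assignments;*
3. *if $\varphi$ is unsatisfiable, there are no survivors.*

*Proof.* **Parameters.** Put $\kappa=\lceil2/\eta\rceil$. Choose $R>wD$, and then $b$, so large that $2^b\ge\kappa$, there are distinct primes $\pi_1,\dots,\pi_R$ in $(2^b,2^{b+1})$, and
$$\frac{b+1}{b}\cdot\frac{R+(w+1)\kappa}{R-wD}\le1+\frac\eta2 .$$
Define the constants
$$t=2^{(b+1)w},\qquad W=\pi_1\cdots\pi_R,\qquad B_0=\kappa Wt^\kappa,\qquad B=2^\kappa B_0 .$$
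Then $\log B\le(b+1)(R+(w+1)\kappa)$. Let $\Lambda=\lceil n/(\kappa b(R-wD))\rceil$ and $Y=B^\Lambda$, so that
$$\kappa\log Y\le(1+\eta/2)n+O(1).\tag{1}$$

Suppose a polynomial $P$ of degree less than $\kappa$ takes integer values in $[0,Y)$ at $0,\dots,\kappa-1$. By Lagrange's formula, $\kappa!P$ has integer coefficients of absolute value at most $HY$, where $H\ge\kappa!$ is an integer depending only on $\kappa$. Set
$$N=2^{\kappa+2}\kappa t^\kappa HY,\qquad L=\kappa YN^{\kappa-1}.$$
By Lemma 2 there are primes $q_d=\ell-d\Delta$, $0\le d<t$, in $(N/2,N]$, with $0<\Delta<N/2$. We find them by exhaustive search. Property 1 follows from (1).

For an integer polynomial $P(z)=\sum_{j<\kappa}c_jz^j$, write $P^*=\sum_{j<\kappa}c_j\ell^j\Delta^{\kappa-1-j}$. Since $\ell\equiv d\Delta\pmod{q_d}$,
$$P^*\equiv\Delta^{\kappa-1}P(d)\pmod{q_d}.\tag{2}$$

**Construction.** Color the variables greedily with $wD$ colors, so that variables sharing a clause get different colors. Split each color class into as few *groups* of size at most $\kappa b\Lambda$ as possible. There are at most $n/(\kappa b\Lambda)+wD\le R$ groups. Distribute the variables of group $a$ among *cells* $(a,j,\lambda)$, where $0\le j<\kappa$ and $0\le\lambda<\Lambda$. Each cell has $b$ bit positions, each holding at most one variable.

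An index $d\in[0,t)$ *sees* the variables of cell $(a,j,\lambda)$ if $d\equiv j\pmod{\pi_a}$. It sees a clause if it sees all of its variables. Every clause is seen by some $d$, by the Chinese remainder theorem: its variables lie in at most $w$ groups, one in each, and any $w$ of the primes $\pi_a$ have product less than $t$.

Let $y=\sum_\lambda y^{(\lambda)}B^\lambda$ be the base-$B$ expansion of an integer $y\in[0,Y)$. The pair $(d,y)$ gives values to the variables that $d$ sees. Those in cell $(a,j,\lambda)$ receive the lowest $b$ bits of $y^{(\lambda)}\bmod\pi_a$. Call $y$ *admissible for $d$* if all its digits are less than $B_0$ and these values satisfy every clause seen by $d$. Define
$$A_d=\{(1+\Delta^{\kappa-1}y)\bmod q_d:\ y\text{ is admissible for }d\}.$$
The whole construction takes time $N^2n^{O(1)}$.

**Property 2.** Fix a satisfying assignment. Let $m_{a,j,\lambda}\in[0,2^b)$ be the integer formed by the bits of cell $(a,j,\lambda)$, with empty positions set to zero. Interpolate modulo each $\pi_a$ and combine the coefficients by Chinese remaindering. This gives polynomials $P_\lambda$ of degree less than $\kappa$, with coefficients in $[0,W)$, such that
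$$P_\lambda(j)\equiv m_{a,j,\lambda}\pmod{\pi_a}\quad\text{for all }a,j.$$
For $0\le d<t$ we have $0\le P_\lambda(d)<B_0$. Put $P=\sum_\lambda B^\lambda P_\lambda$. The digits of $P(d)$ are the numbers $P_\lambda(d)$. If $d\equiv j\pmod{\pi_a}$, then $P_\lambda(d)\bmod\pi_a=m_{a,j,\lambda}$. Hence $P(d)$ is admissible for $d$.

The coefficients of $P$ lie in $[0,Y)$, so $0\le P^*<L$. By (2), $1+P^*$ is a survivor. Since $\Delta$ is invertible modulo $q_d$ and $Y<q_d$, this survivor determines all the values $P(d)$, and hence the assignment.

**Property 3.** Let $1+x$ be a survivor. Then $0\le x<L$, and for each $d$ there is an admissible $y_d$ with $x\equiv\Delta^{\kappa-1}y_d\pmod{q_d}$. Let $P$ be the polynomial of degree less than $\kappa$ with $P(d)=y_d$ for $d<\kappa$, and put $E=\kappa!P$.

By (2), $E^*-\kappa!x$ is divisible by $q_0\cdots q_{\kappa-1}$. On the other hand,
$$|E^*-\kappa!x|\le2\kappa HYN^{\kappa-1}<(N/2)^\kappa .$$
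Therefore $E^*=\kappa!x$. For every $d<t$, (2) now gives $E(d)\equiv\kappa!y_d\pmod{q_d}$. Since $|E(d)-\kappa!y_d|\le2\kappa t^\kappa HY<N/2$, we get $P(d)=y_d$ for all $d<t$.

The $\kappa$th differences of the sequence $(y_d)$ thus vanish. For $0\le d<t-\kappa$, this says
$$\sum_\lambda B^\lambda\sum_{e=0}^\kappa(-1)^e\binom\kappa e\,y^{(\lambda)}_{d+e}=0 .$$
Each inner sum has absolute value less than $2^\kappa B_0=B$. Reducing modulo $B$ and dividing by $B$ repeatedly shows that each inner sum is zero. So for each $\lambda$ there is a polynomial $P_\lambda$ of degree less than $\kappa$ with $P_\lambda(d)=y_d^{(\lambda)}$ for all $d<t$.

The polynomial $\kappa!P_\lambda$ has integer coefficients, and $\pi_a>\kappa$. It follows that $d\equiv j\pmod{\pi_a}$ implies $y_d^{(\lambda)}\equiv y_j^{(\lambda)}\pmod{\pi_a}$. Hence all indices that see a variable give it the same value. Every clause is seen by some index, so these values satisfy $\varphi$. □

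**Reduction and complexity analysis.** Fix an $(\alpha,\beta)$-counter with exponent $\tau$ and constant $c$. Put $\gamma=1/c$ and $\sigma=2\alpha+\beta$. Given $t$, choose $s$ by Erdős's theorem for density $\gamma/4$, and let $\Gamma=\{0,\dots,s-1\}^t$. Choose $m_0$ by Lemma 3 for the bound $2^t$ and the probability $\gamma/(4s^{2t})$. Finally, let $K$ be a constant that is sufficiently large in terms of the counter, $t$, $s$ and $m_0$.

The input is a sieve with $L\ge2$ and primes $q_1,\dots,q_t\in[K,N]$. We distinguish a sieve with no survivors from one with at least $KL^\sigma$ survivors.

For a box $Q=\prod_j\{u_j^0,u_j^1\}$ with $u_j^0<u_j^1$, and a function $S$ on $\Gamma$, write
$$\partial_QS=\sum_{\omega\in\{0,1\}^t}(-1)^{\omega_1+\dots+\omega_t}S(u_1^{\omega_1},\dots,u_t^{\omega_t}).$$
One trial of the reduction runs as follows.

1. Initialize the counter with $\log U=(N\lceil\log L\rceil)^c$, obtaining $p$ and $k$. Then $p\ge L^{2N^2}$ and $k\ge N$. Let $i=\lfloor\beta\log L\rfloor$.
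2. For each $j$, interpolate a polynomial $I_j$ of degree less than $q_j$, with integer coefficients in $[0,q_j)$, that equals the indicator of $A_j$ modulo $q_j$. Put
$$\mu_j=\lfloor q_j/(4s^j)\rfloor,\qquad g_j=\mu_j\lfloor p/q_j\rfloor I_j .$$
3. Draw $f$ uniformly from $\mathcal H_{p,k}$. For $u\in\Gamma$, define modulo $p$
$$f_u=f+\sum_ju_jg_j,\qquad h_u=2^{i+1}f_u+2^i .$$
4. For each $u$, run a copy of the initialized counter on $(L,h_u)$, obtaining $Z(u)$.
5. Call a subset of $\Gamma$ *flat* if $|\partial_QZ|\le2^tL^\alpha$ for every box $Q$ inside it. Return the largest density $\Phi$ of a flat subset.

The grid $\Gamma$ has constant size. A trial therefore takes expected time
$$O\big(L^\tau(N\log L)^{c'}\big),\tag{3}$$
where $c'$ depends only on $c$. Only the implied constant depends on $t$.

**Correctness proof.** Each $f_u$ and each $h_u$ is uniform in $\mathcal H_{p,k}$. Regard $\theta_u(x)=f_u(x)/p$ as a point of the circle $\mathbb R/\mathbb Z$. Let $J=[0,T/p)$, with $T$ as in Lemma 1. Let $\chi_x(u)$ be 1 if $\theta_u(x)\in J$ and 0 otherwise. By Lemma 1, the true answer to query $u$ is
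$$S(u)=C_i(h_u,[1,L])=\sum_{x=1}^L\chi_x(u).$$

Put $\xi=N^3L^N/p$. Since $p\ge L^{2N^2}$ and $N\ge K$ is large, we have $L\xi\le1/K$. For $x\in[1,L]$ we have $0\le I_j(x)\le N^2L^N$, and so
$$\Big|\frac{g_j(x)}p-\frac{\mu_jI_j(x)}{q_j}\Big|\le\xi .\tag{4}$$
Thus, on the circle, $g_j(x)/p$ is within $\xi$ of $\mu_j/q_j$ if $x\bmod q_j\in A_j$. Otherwise it is within $\xi$ of 0.

The next two lemmas hold for every outcome of the initialization.

**Lemma 4.** *With probability at least $1-\gamma/4$, we have $\partial_Q\chi_x=0$ for all boxes $Q$ and all non-survivors $x\in[1,L]$.*

*Proof.* A given $\theta_u(x)$ lies within $s\xi$ of an endpoint of $J$ with probability at most $2(2s\xi+1/p)\le6s\xi$. The probability that this happens for some $u$ and $x$ is at most $6s^{t+1}L\xi\le\gamma/4$.

Suppose it does not happen, and let $x\bmod q_j\notin A_j$. By (4), changing $u_j$ moves $\theta_u(x)$ by less than $s\xi$. So $\chi_x(u)$ does not depend on $u_j$, and its alternating sum over every box is zero. □

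**Lemma 5.** *Suppose there are at least $KL^\sigma$ survivors. With probability at least $1-\gamma/4$, every box $Q$ satisfies*
$$\Big|\sum_{x\text{ survivor}}\partial_Q\chi_x\Big|>2^{t+1}L^\alpha .$$

*Proof.* Fix $Q$, and put $X_x=\partial_Q\chi_x$ for each survivor $x$. This variable depends only on $f(x)$, so the $X_x$ are $k$-wise independent, and $k\ge K\ge m_0$. Also $|X_x|\le2^t$. Every $\chi_x(u)$ has mean $T/p$, so $X_x$ has mean zero.

To bound the variance, let $\phi(u)=\frac14\sum_{j=1}^tu_js^{-j}$. By (4) and the choice of $\mu_j$, the distance from $\theta_u(x)$ to $f(x)/p+\phi(u)$ is at most
$$ts(1/K+\xi)\le\frac1{16s^t}.$$
Let $v=(u_1^1,\dots,u_t^1)$ be the top corner of $Q$. Any other corner $u$ has $\phi(v)-\phi(u)\in[1/(4s^t),1/4)$. Hence
$$\theta_v(x)-\theta_u(x)\in\Big[\frac1{8s^t},\frac38\Big]\pmod1 .$$

Suppose $0\le\theta_v(x)<\min\{T/p,\,1/(8s^t)\}$. Then $\theta_v(x)\in J$. Every other corner has $\theta_u(x)\in[5/8,1)$, which is disjoint from $J$. In this case $|X_x|=1$. By Lemma 1,
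$$\mathrm{Var}[X_x]\ge\min\Big\{\frac Tp,\frac1{8s^t}\Big\}\ge\frac{L^{-\beta}}{8s^t}.$$

The total variance is therefore $V\ge KL^{2\alpha}/(8s^t)$. For large $K$ this gives $V\ge m_0$ and $\sqrt V/m_0\ge2^{t+1}L^\alpha$. Apply Lemma 3 and a union bound over the at most $s^{2t}$ boxes. □

**Lemma 6.** *If there are no survivors, then $\mathrm E[\Phi]\ge1/2+3\gamma/4$. If there are at least $KL^\sigma$ survivors, then $\mathrm E[\Phi]\le1/2-\gamma/4$.*

*Proof.* Let $\Gamma'=\{u:|Z(u)-S(u)|\le L^\alpha\}$. Each $h_u$ is uniform, so the expected density of $\Gamma'$ is at least $1/2+\gamma$. Every box $Q\subseteq\Gamma'$ satisfies
$$|\partial_QZ-\partial_QS|\le2^tL^\alpha.\tag{5}$$

Suppose there are no survivors. On the event of Lemma 4, all $\partial_QS$ vanish, and $\Gamma'$ is flat by (5). So $\mathrm E[\Phi]\ge1/2+\gamma-\gamma/4$.

Suppose there are at least $KL^\sigma$ survivors. By Lemmas 4 and 5, with probability at least $1-\gamma/2$ all boxes have $|\partial_QS|>2^{t+1}L^\alpha$. By (5), the intersection of a flat set with $\Gamma'$ then contains no box. This intersection has density less than $\gamma/4$, so $\Phi\le1-|\Gamma'|/s^t+\gamma/4$. Taking expectations,
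$$\mathrm E[\Phi]\le\Big(\frac12-\gamma\Big)+\frac\gamma4+\frac\gamma2=\frac12-\frac\gamma4 .\qquad\square$$

**Theorem 2.** *Suppose there is an $(\alpha,\beta)$-counter with exponent $\tau$. Then for all $w$ and $\varepsilon>0$, $w$-SAT has a bounded-error randomized algorithm with running time*
$$O\Big(2^{\left(\frac{\tau}{1-2\alpha-\beta}+\varepsilon\right)n}\Big).$$
*In particular, SETH implies $\tau\ge1-2\alpha-\beta$.*

*Proof.* Let $0<\eta<(1-\sigma)/2$. Sparsify the input into at most $2^{2\eta n}$ formulas with boundedly many occurrences of each variable. Pad each with unused variables, up to a total of $n'=\lceil n/(1-\sigma-2\eta)\rceil$, and apply Theorem 1.

An unsatisfiable formula gives no survivors. A satisfiable one gives at least
$$2^{n'-n}\ge2^{(\sigma+2\eta)n'}\ge2^{\eta n'}L^\sigma$$
survivors. For large $n$ this exceeds $KL^\sigma$, and all primes of the sieve exceed $K$.

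For each formula, run $O(n)$ independent trials and compare the average of $\Phi$ with $1/2+\gamma/4$. By Lemma 6 and Hoeffding's inequality, all formulas are classified correctly with probability at least $0.9$. By (3), the expected total time is
$$2^{2\eta n}\big(2^{2\eta n'}+2^{(\tau(1+\eta)+c'\eta)n'}\big)n^{O(1)} .$$
Since $c'$ does not depend on $\eta$, the coefficient of $n$ in the exponent tends to $\tau/(1-\sigma)$ as $\eta\to0$. Stopping the computation at ten times the bound on its expected time completes the proof. □

We have $\sum_{x=1}^L(-1)^{h(x)}=L-2C_0(h,[1,L])$. So under the same conditions, approximating range sums of these signs within $L^\alpha$ also needs exponent $1-2\alpha$.

**Calculating $M(r)$.** The sieve also gives the optimal exponent for the maximum level, in the worst case over $h$.

**Theorem 3.** *Suppose an algorithm satisfies conditions 1 and 2 of Definition 1. Suppose also that for every outcome of its initialization, every $L\le U$ and every $h\in\mathcal H_{p,k}$, it outputs $M([1,L])$ with probability at least $2/3$. Then SETH implies $\tau\ge1$.*

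*Proof.* Take a sieve from Theorem 1 with $n$ large, and initialize as in step 1. Define $I_j$ as in step 2, but for the complement of $A_j$. Put $f=\sum_j\lceil p/q_j\rceil I_j\bmod p$. For $x\in[1,L]$,
$$\frac{f(x)}p=\sum_{j:\ x\bmod q_j\notin A_j}\frac1{q_j}+e_x,\qquad0\le e_x\le t\xi<\frac1{2N}.$$
Indeed, the two sides agree modulo 1, and the right side lies in $[0,1)$ for large $N$.

So $f(x)/p<1/(2N)$ for survivors and $f(x)/p\ge1/N$ for all other $x$. Let $i=\lceil\log N\rceil$ and $h=2^if\bmod p$. By Lemma 1, $M([1,L])\ge i$ exactly when a survivor exists. Sparsification and repetition, as in Theorem 2 but without padding, solve $w$-SAT in time $O(2^{(\tau+\varepsilon)n})$. □

**An algorithm for fixed degree.** Table lookup in the style of [3] shows that Theorem 2 would be false for constant $k$. The algorithm uses space polynomial in $L$, so it is not a streaming algorithm.

**Theorem 4.** *Let $2\le k\le p$ and $0\le i<\lceil\log p\rceil$, and let $r\subseteq[1,U]$ be an interval of length $L$. There is an algorithm that always returns $C_i(h,r)$ and whose expected time, over a uniform $h\in\mathcal H_{p,k}$, is $L^{1-1/(k^2+2)}(k\log U)^{O(1)}$.*

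*Proof.* By Lemma 1, it suffices to count the $x\in r$ with $f(x)/p\in J=[0,T/p)$, for a uniform $f$. Let $s=\lfloor L^{1/(k^2+2)}\rfloor$. Split $r$ into blocks of length $s$, and test the leftover elements directly.

On a block starting at $x_0$, write $f(x_0+u)\equiv\sum_{j<k}b_ju^j\pmod p$ with $0\le b_j<p$. Put $b_j'=\lfloor s^kb_j/p\rfloor$ and $\theta(u)=s^{-k}\sum_jb_j'u^j$. For $0\le u<s$, the distance on the circle between $\theta(u)$ and $f(x_0+u)/p$ is at most $s^{-k}\sum_{j<k}(s-1)^j\le1/s$.

Call $u$ *doubtful* if $\theta(u)$ is within $1/s$ of an endpoint of $J$. For each of the $s^{k^2}$ vectors $(b'_j)$, tabulate the list of doubtful $u$ and the number of other $u$ with $\theta(u)\in J$. A block is then handled by one lookup and a direct test of its doubtful elements.

A doubtful element has $f(x)/p$ within $2/s$ of an endpoint of $J$. This has probability at most $8/s+2/p\le10/s$. The expected time is therefore $(s^{k^2+1}+L/s)(k\log U)^{O(1)}$. □

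## 4 Extension: Polynomials over Binary Fields

The other standard construction uses polynomials over $GF(2^m)=GF(2)[z]/(\Pi)$, with $U=2^m$. The integer $\sum_ax_a2^a$ is identified with $\sum_ax_az^a$. Here the Frobenius map replaces the sieve, and the alternating sum becomes the one used to test Reed–Muller codes [2]. The hard intervals are much longer in terms of $U$, but we require a smaller failure probability.

**Theorem 5.** *Let $0\le\alpha<1/2$ be rational, let $\tau\ge0$, and let $c\ge2$ be an integer. Suppose an algorithm, given any large $m$, chooses in expected time $m^c$ an irreducible $\Pi$ of degree $m$ and an integer $k\in[m^{1/c},m^c]$. It is then given $L=2^n\le2^m$ and a uniform polynomial $h$ of degree less than $k$. Suppose that, for every outcome of the initialization, it estimates $C_0(h,[0,L-1])$ within $L^\alpha$ in time $L^\tau m^c$, with failure probability at most $L^{-1/c}+2^{-k/c}$. Then SETH implies $\tau\ge1-2\alpha$.*

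*Proof.* Fix $0<\eta<\min\{1/c,\,(1-2\alpha)/2\}$. Sparsify and pad as in Theorem 2, with $\sigma=2\alpha$. Write $n$ for the padded number of variables and put $L=2^n$. Each resulting formula has $O(n)$ clauses, and has either no satisfying assignment or at least $2^{\eta n}L^{2\alpha}$ of them.

Divide its clauses into $t=\lfloor\eta n\rfloor$ groups of bounded size. The conjunction of group $j$ is a polynomial $\varphi_j$ over $GF(2)$ in the bits of $x$, of degree at most a constant $d\ge1$.

Let $\nu$ be the power of two in $[n,2n)$. Put $e=1+\nu+\dots+\nu^{d-1}$, and initialize with $m=\nu^{dc}$. Then $k\ge\nu^d$, so $k>e$ and $k\ge n$. For $0\le x<L$,
$$x^e=x(z)\,x(z^\nu)\cdots x(z^{\nu^{d-1}})=\sum_{0\le a_0,\dots,a_{d-1}<n}x_{a_0}\cdots x_{a_{d-1}}\,z^{a_0+a_1\nu+\dots+a_{d-1}\nu^{d-1}} .$$
The exponents of $z$ are distinct and less than $m$. So every nonconstant monomial of degree at most $d$ in the bits of $x$ is a coordinate of $x^e$.

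Let $\lambda(y)$ be the lowest bit of $y$. Every $GF(2)$-linear functional on the field has the form $y\mapsto\lambda(\mu y)$. By linear algebra we can thus find $g_j(x)=\mu_jx^e+\varphi_j(0)$ such that $\lambda(g_j(x))=\varphi_j(x)$ for all $x<L$.

Draw $h$ uniformly, and put $h_u=h+\sum_ju_jg_j$ for $u\in\{0,1\}^t$. Then
$$
\begin{aligned}
2^{-t}\sum_u(-1)^{u_1+\dots+u_t}\big(L-2C_0(h_u,[0,L-1])\big)
&=\sum_{x<L}(-1)^{\lambda(h(x))}\prod_j\frac{1-(-1)^{\varphi_j(x)}}2\\
&=\sum_{x\text{ satisfying}}(-1)^{\lambda(h(x))}.
\end{aligned}
$$
Each $h_u$ is uniform. All $2^t$ estimates are therefore accurate, except with probability at most $2^{\eta n+1-n/c}=o(1)$. When they are, they give the last sum within $2L^\alpha$.

This sum is zero for an unsatisfiable formula. For a satisfiable one and large $n$, Lemma 3 shows that its absolute value exceeds $4L^\alpha$ with probability at least $0.9$. So the formula is decided with bounded error in expected time $2^{(\tau+\eta)n}n^{O(1)}$. Amplifying and letting $\eta\to0$, as in Theorem 2, shows that SETH requires $\tau/(1-2\alpha)\ge1$. □

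## 5 Further Work

Three questions remain open. (1) Theorem 2 needs $k\ge(\log U)^{\Omega(1)}$. For constant $k\ge3$ and random $h$, we prove no lower bound to set against Theorem 4. (2) The exponent $1-2\alpha-\beta$ is optimal when $\alpha=\beta=0$, but we do not know whether it is optimal otherwise. It vanishes at the top levels, so the cost of $M(r)$ for a random polynomial is undetermined. (3) Our reduction for prime fields uses a modulus much larger than the interval. A bound for $p=L^{O(1)}$ appears to need a different method.
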